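\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,amsthm,booktabs,enumitem}
\usepackage[leqno]{mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\d{\,\mathrm{d}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\W{\mathbb{W}}
\def\mB{\mathbf{B}}
\def\calG{\mathcal{G}}
\def\calN{\mathcal{N}}
\def\calT{\mathcal{T}}
\def\calZ{\mathcal{Z}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\def\tv{\mathrm{TV}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\osc}{osc}
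\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\title{Optimal Rates for Diffusion Posterior Sampling\\ with a Learned Prior Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a Bayesian posterior can be sampled when the prior is known only through a score estimate with $L^2$ error $\eps$. For $\alpha$-semi-log-concave posteriors and priors with sub-Gaussian parameter $V$, Chang et al.\ (2025) proved that a diffusion-based sampler converges if $a:=\alpha V^2<1/2$. Their bound on the squared Wasserstein-2 error decays no faster than $1/\log(1/\eps)$. We remove the restriction on $a$ and show that the same sampler, suitably tuned and with or without time discretization, has squared error $\eps^{\gamma-o(1)}$. The exponent $\gamma$ equals $2$ for $a\le2$, equals $2(a+2)^2/(3a^2-4a+12)$ for $2\le a\le6+4\sqrt2$, and equals $16a/(a+2)^2$ for larger $a$. A matching lower bound shows that no procedure has a better exponent as a function of $a$. We also find the optimal exponent in total variation. The main tool is a sharp weak Poincar\'e inequality for semi-log-concave measures with sub-Gaussian tails.
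\end{abstract}

\section{Introduction}\label{sec:intro}

In an inverse problem one observes $Y=\mathcal F(X_0)+\mathbf n$, where the operator $\mathcal F$ and the law of the noise $\mathbf n$ are known, and wishes to infer the signal $X_0\in\R^d$. Given a prior density $\pi_0$ and a measurement $y$ with negative log-likelihood $\ell_y$, the Bayesian answer is the posterior
\[
q_0(x)\propto\exp\{-\ell_y(x)\}\,\pi_0(x).
\]
Plug-and-play methods \citep{Laumont} never see $\pi_0$ itself. They use an estimate $\hat s_{\rm prior}$ of $\nabla\log\pi_0$, and training controls only its error $\eps$ in $L^2(\pi_0)$. Computation can be increased at will, but $\eps$ is fixed by the data. This raises two questions:
\begin{itemize}
\item \emph{For which multimodal posteriors does a small score error permit accurate sampling?}
\item \emph{What is the smallest sampling error that can be guaranteed in terms of $\eps$?}
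\end{itemize}

\citet{Chang} address the first question with a sampler called PDPS. It estimates the scores of the noised posterior by inner Langevin chains, reaches a slightly noised posterior by an outer Langevin chain, and then runs a reverse diffusion. Suppose that $\nabla^2\log q_0\preceq\alpha I_d$ and that $\exp(|x|^2/V^2)$ is integrable under $\pi_0$. Their main result (Theorem 4.5) bounds the Wasserstein-2 error of PDPS in continuous time, provided that
\begin{equation}\label{eq:old}
a:=\alpha V^2<1/2 .
\end{equation}
That result has two limitations. First, \eqref{eq:old} allows little multimodality. The law $\frac12\calN(-c,1)+\frac12\calN(c,1)$ is bimodal when $c^2>1$, and it needs $\alpha\ge c^2-1$ and $V^2>2$, so \eqref{eq:old} forces $c^2<5/4$. Second, the rate is logarithmic. The bound on $\W_2^2$ contains a term of the order of the early-stopping time $T_0$, while the hypotheses (their Corollary 4.3) require $\eps\le C\exp(-c/T_0)$. The bound is therefore never of smaller order than $1/\log(1/\eps)$.

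Polynomial rates are known for Langevin samplers under a log-Sobolev inequality \citep{Lee} or under dissipativity of the drifts \citep{Renaud}. Neither property follows from the two hypotheses above when $a>2$. Appendix~\ref{app:related} discusses this literature.

\subsection{Contributions}
We answer both questions for every value of $a$.
\begin{enumerate}[label=(\roman*)]
\item We prove that PDPS converges without \eqref{eq:old}, at a rate polynomial in $\eps$ (Theorem~\ref{thm:main}). For $a<2$, which includes \eqref{eq:old}, the squared Wasserstein error is $O(\eps^2\log^2(1/\eps))$. Our assumptions are a subset of those of \citet{Chang}, together with an initialization that we construct from their assumptions. The theorem also covers total variation and the fully discretized algorithm.
\item We prove that the exponents are optimal among all procedures, whatever their computational cost (Theorem~\ref{thm:lower}). They are listed in Table~\ref{tab}. The Wasserstein exponent has two phase transitions, and the total variation exponent has one.
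\item We establish a weak Poincar\'e inequality, with an optimal exponent, for semi-log-concave measures with sub-Gaussian tails (Proposition~\ref{prop:wpi}). It describes what happens beyond the threshold $a=2$ of the log-Sobolev criterion of \citet{Wang}.
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Optimal exponent of $\eps$ as a function of $a=\alpha V^2$; see Corollary~\ref{cor:exponent}.}\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
 & $a\le2$ & $2\le a\le6+4\sqrt2$ & $a\ge6+4\sqrt2$\\
\midrule
Squared Wasserstein-2 & $2$ & $\dfrac{2(a+2)^2}{3a^2-4a+12}$ & $\dfrac{16a}{(a+2)^2}$\\[10pt]
Total variation & $1$ & $1$ & $\dfrac{16a}{(a+2)^2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation and Organization}
The measurement $y$ is fixed and mostly suppressed. We identify a density with its measure. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$, $\osc f=\sup f-\inf f$, and $\|\nu-\nu'\|_\tv=\sup_E|\nu(E)-\nu'(E)|$. The symbol $\xi$ denotes an independent standard Gaussian vector and $\mB$ a Brownian motion. Constants $c,C>0$ may change from line to line.

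Section~\ref{sec:prelim} recalls the sampler. Section~\ref{sec:method} gives the structural results on which its tuning rests. Section~\ref{sec:conv} contains the upper and lower bounds, and Section~\ref{sec:disc} concludes. Related work and all proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Posterior diffusion models}
Let $\d X_t=-X_t\d t+\sqrt2\d\mB_t$ with $X_0\sim q_0$. The law $q_t$ of $X_t$ is that of $\mu_tX_0+\sigma_t\xi$, where
\[
\mu_t=e^{-t},\qquad\sigma_t^2=1-e^{-2t}.
\]
Put $\rho_t:=\mu_t^2/\sigma_t^2$, which decreases in $t$. The density of $X_0$ given $X_t=x$ is $p_t(z\,|\,x)\propto q_0(z)\exp(-\rho_t|z-x/\mu_t|^2/2)$, and Tweedie's formula reads
\begin{equation}\label{eq:tweedie}
\nabla\log q_t(x)=\frac{\rho_t}{\mu_t}\Big\{\E(X_0\,|\,X_t=x)-\frac x{\mu_t}\Big\}.
\end{equation}

Fix $0<T_0<T$ and $U>0$, and put $L=U+T-T_0$. Let $t(u)=T$ for $u<U$ and $t(u)=T+U-u$ for $U\le u\le L$. The \emph{ideal process} runs Langevin dynamics for $q_T$ during time $U$ and then reverses the diffusion:
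\begin{equation}\label{eq:ideal}
\d\bar X_u=\beta(u,\bar X_u)\d u+\sqrt2\d\mB_u,\qquad
\beta(u,x)=\begin{cases}\nabla\log q_T(x),&u<U,\\ x+2\nabla\log q_{t(u)}(x),&u\ge U.\end{cases}
\end{equation}
We write $X^*$ for the solution with $X^*_0\sim q_T$. It is stationary on $[0,U]$, and on $[U,L]$ it has the law of $(X_{t(u)})_u$ \citep{Haussmann}. In particular $X_u^*\sim q_{t(u)}$ for all $u$.

\subsection{The sampler}
Let $\hat b:=\hat s_{\rm prior}-\nabla\ell_y$. To solve an SDE \emph{with step $h>0$} means to divide its time interval into the fewest equal cells of length at most $h$ and apply the Euler--Maruyama scheme. Step $h=0$ means solving it exactly. The sampler of \citet{Chang} has three parts.

\emph{Score estimation.} Given $(t,x)$, solve with step $h$, for $i=1,\dots,m$,
\begin{equation}\label{eq:inner}
\d Z_{s,i}=\{\hat b(Z_{s,i})+\rho_t(x/\mu_t-Z_{s,i})\}\d s+\sqrt2\d\mB_{s,i},\qquad Z_{0,i}=x/\mu_t,\quad 0\le s\le S.
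\end{equation}
Define $\hat s(t,x)$ by substituting $m^{-1}\sum_iZ_{S,i}$ for the conditional mean in \eqref{eq:tweedie}. The same $m$ independent Brownian motions serve all $(t,x)$, and $\calG$ denotes the $\sigma$-field they generate.

\emph{Warm-start and reverse diffusion.} Define $\hat\beta$ as in \eqref{eq:ideal}, with $\hat s(t,\cdot)$ in place of $\nabla\log q_t$. Starting from a law $\nu_0$, and using randomness independent of $\calG$, solve with step $h$ on each of $[0,U]$ and $[U,L]$:
\begin{equation}\label{eq:outer}
\d\hat X_u=\hat\beta(\fl u,\hat X_{\fl u})\d u+\sqrt2\d\mB_u,\qquad\hat X_0\sim\nu_0 .
\end{equation}
Here $\fl u$ is the last grid point not exceeding $u$, and $\fl u=u$ if $h=0$.

\emph{Post-processing.} Return $\mu_{T_0}^{-1}\calT_R(\hat X_L)$, where $\calT_R(x)=x\one\{|x|\le R\}$.

We denote by $\hat\nu$ and $\hat q$ the conditional laws, given $\calG$, of $\hat X_L$ and of the output. By convexity, our bounds for $\hat q$ also hold for the unconditional law. \citet{Chang} additionally project the warm-start drift onto a ball that contains the true score. This can only reduce the pointwise error, and our results hold with or without it.

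\section{Posterior Score Estimation and Warm-Start}\label{sec:method}

Condition \eqref{eq:old} arises from two opposing demands in \citet{Chang}. The time $T$ must be small enough for $p_T(\cdot\,|\,x)$ to be log-concave, and large enough for Gaussian smoothing to give $q_T$ a log-Sobolev inequality. We show that the second demand can be dropped.

\subsection{Posterior score estimation}

\begin{assumption}[Semi-log-concavity]\label{A1}
$\log q_0\in C^2(\R^d)$ and $\nabla^2\log q_0\preceq\alpha I_d$ for some $\alpha>0$.
\end{assumption}

\begin{assumption}[Lipschitz estimate]\label{A2}
The map $\hat b$ is $G$-Lipschitz for some $G>0$.
\end{assumption}

Throughout, the terminal time satisfies
\begin{equation}\label{eq:T}
T\le T_*:=\tfrac12\log\{1+1/(2\Lambda)\},\qquad\Lambda:=\max\{1,\alpha,G\}.
\end{equation}
Then $T\le1/(4\Lambda)$, and $\rho_t\ge2\Lambda$ and $\mu_t^2\ge2/3$ for $t\le T$. In particular the dynamics \eqref{eq:inner} are contractive even though they use the \emph{estimated} score. By Gronwall's inequality, for each realization of $\calG$ the map $\hat s(t,\cdot)$ is Lipschitz and of linear growth, uniformly in $t\in[T_0,T]$ \citep[Lemma F.1]{Chang}. Hence \eqref{eq:outer} has a pathwise unique solution. The true scores obey the following bound, a case of their Lemma F.2.

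\begin{proposition}[Regularity of the true score]\label{prop:hess}
Under Assumption~\ref{A1}, for $0<t\le T_*$,
\[
-\sigma_t^{-2}I_d\preceq\nabla^2\log q_t\preceq\min\{3\alpha,\sigma_t^{-2}\}I_d .
\]
\end{proposition}

\subsection{Warm-start strategy}

\begin{assumption}[Sub-Gaussian prior]\label{A3}
$\log\pi_0\in C^2(\R^d)$ and $\int\exp(|x|^2/V^2)\d\pi_0\le C_{\rm SG}$. The condition number $\kappa:=\sup e^{-\ell_y}/\int e^{-\ell_y}\d\pi_0$ is finite.
\end{assumption}

Since $q_0\le\kappa\pi_0$, this assumption and Jensen's inequality give
\begin{equation}\label{eq:K}
\int\exp(|x|^2/V^2)\d q_0\le K:=\kappa C_{\rm SG},\qquad\int|x|^2\d q_0\le V^2\log K .
\end{equation}
The competition between curvature and tails is measured by
\begin{equation}\label{eq:theta}
\theta_*(a):=\max_{0\le\tau\le1}\Big\{\tau+\frac a2\tau(1-\tau)\Big\}=\begin{cases}1,&a\le2,\\ (a+2)^2/(8a),&a\ge2.\end{cases}
\end{equation}
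We call $\theta$ \emph{admissible} if $\theta>\theta_*(a)$, or if $\theta=1$ and $a<2$.

\begin{proposition}[Weak Poincar\'e inequality]\label{prop:wpi}
Suppose Assumptions~\ref{A1} and~\ref{A3} hold, and let $\theta$ be admissible. There is $A\ge1$, depending only on $\theta,\alpha,V,K$, such that for all $t\ge0$, all $\eta\in(0,1]$ and all bounded Lipschitz $f$,
\begin{equation}\label{eq:wpi}
\var_{q_t}(f)\le A\eta^{1-\theta}\|\nabla f\|_{q_t}^2+\eta(\osc f)^2 .
\end{equation}
\end{proposition}

\begin{remark}[Meaning of $\theta_*$]
A mode of mass $w$ must lie within distance about $V\sqrt{\log(1/w)}$ of the origin. Semi-log-concavity then keeps the density in the valley on the way to it above roughly $w^{\theta_*}$. The case $a<2$ is essentially known, since a log-Sobolev inequality holds there \citep{Wang,Milman}. To our knowledge the exponent for $a>2$ is new. It cannot be lowered, because the proof of Theorem~\ref{thm:main} would then contradict Theorem~\ref{thm:lower}.
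\end{remark}

We require the initial law to satisfy $\nu_0\le Mq_T$ for some constant $M$. The growth condition on the prior score in \citet[Assumption 5]{Chang} provides such a law, and drawing from it does not involve the prior.

\begin{proposition}[Initialization]\label{prop:init}
Suppose Assumption~\ref{A3} holds and $|\nabla\log\pi_0(x)|\le B(1+|x|^r)$. Put $R_0=V\sqrt{\log(2K)}$, and let $Z$ have density proportional to $e^{-\ell_y(z)}\one\{|z|\le R_0\}$. The law $\nu_0$ of $\mu_TZ+\sigma_T\xi$ satisfies $\nu_0\le Mq_T$ with $M=2\exp\{2BR_0(1+R_0^r)\}$. Rejection sampling from the uniform law on the ball produces $Z$ in at most $\kappa M$ trials on average.
\end{proposition}

Appendix~\ref{app:method} proves the three propositions of this section.

\section{Convergence Guarantee}\label{sec:conv}

\begin{assumption}[Prior score error]\label{A4}
$\|\hat s_{\rm prior}-\nabla\log\pi_0\|_{\pi_0}\le\eps$ for some $\eps\in(0,1/3]$.
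\end{assumption}

It follows that $\mathbf e:=\hat b-\nabla\log q_0$ satisfies $\|\mathbf e\|_{q_0}\le\sqrt\kappa\,\eps$. In Propositions~\ref{prop:decomp}--\ref{prop:warm} we suppose that Assumptions~\ref{A1}--\ref{A4} and \eqref{eq:T} hold and that $\nu_0\le Mq_T$.

\subsection{Error decomposition}
We measure the drift error along $X^*$, taken independent of $\calG$:
\[
\delta_u^2:=\E\big\{|\hat\beta(\fl u,X^*_{\fl u})-\beta(u,X^*_u)|^2\,\big|\,\calG\big\},\qquad
\Delta^2:=\sup_{u<U}\delta_u^2+\int_U^L\delta_u^2\d u .
\]
For a bounded Lipschitz function $f$, let $F_u(x):=\E\{f(\bar X_L)\,|\,\bar X_u=x\}$.

\begin{proposition}[Error decomposition]\label{prop:decomp}
Almost surely, for all bounded Lipschitz $f$,
\[
\Big|\int f\d(\hat\nu-q_{T_0})\Big|\le
\underbrace{\Big|\int F_0\d(\nu_0-q_T)\Big|}_{\text{warm-start}}
+\underbrace{\frac{3M}2\int_0^L\delta_u\|\nabla F_u\|_{q_{t(u)}}\d u}_{\text{linear response}}
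+\underbrace{7M\osc f\int_0^L\delta_u^2\d u}_{\text{remainder}} .
\]
\end{proposition}

The proof is in Appendix~\ref{app:decomp}. Girsanov's theorem with Pinsker's inequality would give an error of order $(\int\delta_u^2\d u)^{1/2}$. Here that quantity appears squared, and the linear term is damped by the relaxation of the ideal process. Both features are needed for the optimal exponents.

\subsection{Error of posterior score estimation}

\begin{proposition}[Drift error]\label{prop:score}
If $0\le h\le1/\rho_{T_0}$, then, with $C$ depending only on $V$ and $K$,
\[
\E\Delta^2\le C\Big\{\kappa\eps^2+\frac{d\rho_{T_0}}m+d\rho_{T_0}e^{-\rho_TS}+d\rho_{T_0}^2h\Big\}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:score}. The prior error enters as $\kappa\eps^2$, with no factor that grows with $S$ or $1/T_0$. The corresponding term in \citet[Proposition 4.2]{Chang} contains $\exp\{2(G+\rho_{T_0})S\}\eps^{1/2}$. Thus early stopping no longer has to be balanced against the prior error.

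\subsection{Error of warm-start}
For an admissible $\theta$, and $A$ from Proposition~\ref{prop:wpi}, define
\[
\psi(u):=2\{1+(\theta-1)u/A\}^{-1/(\theta-1)}\quad(\theta>1),\qquad\psi(u):=2e^{-u/A}\quad(\theta=1).
\]

\begin{proposition}[Relaxation of the ideal process]\label{prop:warm}
Let $f$ be bounded and Lipschitz, with $\osc f\le\omega$ and $\|\nabla f\|_{q_{T_0}}\le g$. Then:
\begin{enumerate}[label=(\roman*)]
\item $|\int F_0\d(\nu_0-q_T)|\le M\omega\psi(U/2)$;
\item $\|\nabla F_{U-u}\|_{q_T}\le\min\{6g,\ \omega\sqrt{\psi(u/2)/u}\}$ for $0<u\le U$;
\item $\int_U^L\|\nabla F_u\|_{q_{t(u)}}^2\d u\le\min\{9g^2,\omega^2\}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:warm}.

\subsection{Non-asymptotic convergence rate}
For $\theta\ge1$, put
\[
\gamma(\theta):=\min\Big\{\frac{2\theta}{3\theta-2},\ \frac2\theta\Big\}.
\]
The first expression attains the minimum when $\theta\le2$, and the second when $\theta\ge2$.

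\begin{theorem}[Convergence of posterior sampling]\label{thm:main}
Suppose Assumptions~\ref{A1}--\ref{A4} hold, with any value of $a=\alpha V^2$. Let $\theta$ be admissible, $0<T_0<T\le T_*$, and $\nu_0\le Mq_T$. Choose
\begin{gather*}
\rho_{T_0}\ge\frac{d+G^2}{\eps^2},\qquad m\ge\frac{d\rho_{T_0}}{\eps^2},\qquad S\ge\frac1{\rho_T}\log\frac{d\rho_{T_0}}{\eps^2},\qquad0\le h\le\frac{\eps^2}{d\rho_{T_0}^2},\\
R^2=32(V^2+1)\log(1/\eps),\qquad U=\begin{cases}4A\log(1/\eps),&\theta=1,\\ \eps^{-2(\theta-1)/\theta},&\theta>1.\end{cases}
\end{gather*}
Then
\[
\E\,\W_2^2(\hat q,q_0)\le C\eps^{\gamma(\theta)}\log^2(1/\eps),\qquad
\E\|\hat q-q_0\|_\tv\le C\eps^{\min\{1,2/\theta\}},
\]
where the second bound has an extra factor $\log(1/\eps)$ if $\theta=2$. The constant $C$ depends only on $\theta,\alpha,V,C_{\rm SG},\kappa$ and $M$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For $h>0$ the sampler evaluates $\hat b$ at most $m\lceil S/h\rceil(L/h+2)$ times. With $T=T_*$ and the other parameters within a constant factor of their limits, this number is polynomial in $d,\alpha,G,A$ and $1/\eps$.

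The same proof applies to the plain plug-and-play Langevin algorithm. So the diffusion stage is not needed for the worst-case rate, and omitting it gives a smaller bound on the cost.

\begin{corollary}[No diffusion stage]\label{cor:ula}
Suppose Assumptions~\ref{A1}--\ref{A4} hold, and take $\theta,U,R$ as in Theorem~\ref{thm:main}. Solve $\d\hat X_u=\hat b(\hat X_u)\d u+\sqrt2\d\mB_u$ on $[0,U]$ with step $h=\eps^2/(dG^2)$, from a law $\nu_0\le Mq_0$. Then the law of $\calT_R(\hat X_U)$ obeys both bounds of Theorem~\ref{thm:main}. The cost is $\lceil dG^2U/\eps^2\rceil$ evaluations of $\hat b$.
\end{corollary}

\subsection{Minimax lower bound}
An \emph{instance} is a triple $(\pi_0,\ell_y,\hat s_{\rm prior})$ that satisfies Assumptions~\ref{A1}--\ref{A4} and the two remaining assumptions of \citet{Chang} on the model, namely
\[
|\nabla\log q_0(0)|\le H,\qquad\max\{|\nabla\log\pi_0(x)|,|\hat s_{\rm prior}(x)|\}\le B(1+|x|^r).
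\]
A \emph{procedure} is any possibly randomized rule that receives the entire functions $\ell_y$ and $\hat s_{\rm prior}$, together with all constants in the assumptions, and returns a probability measure $\hat q$.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $d\ge1$ and $\alpha,V>0$, and let $\theta=1$ or $1<\theta<\theta_*(a)$. There are constants $C_{\rm SG},G,B,H,c,\eps_0>0$ such that the following holds with $r=\kappa=1$. For every $\eps\le\eps_0$ and every procedure,
\[
\sup_{\rm instances}\E\,\W_2^2(\hat q,q_0)\ge c\,\eps^{\gamma(\theta)},\qquad
\sup_{\rm instances}\E\|\hat q-q_0\|_\tv\ge c\,\eps^{\min\{1,2/\theta\}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. We now let $\theta$ tend to $\theta_*(a)$ in both theorems and use Proposition~\ref{prop:init}. Since $\theta_*(6+4\sqrt2)=2$, this gives the following.

\begin{corollary}[Optimal exponents]\label{cor:exponent}
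Fix $d,\alpha,V$. Consider the exponents $\gamma$ such that, for every choice of $C_{\rm SG},\kappa,G,B,r,H$, some procedure has worst-case error $O(\eps^\gamma)$ as $\eps\to0$. Their supremum is $\gamma(\theta_*(a))$ for $\E\,\W_2^2$, and $\min\{1,2/\theta_*(a)\}$ for expected total variation. These are the values in Table~\ref{tab}, and PDPS attains every smaller exponent.
\end{corollary}

\section{Discussion}\label{sec:disc}

Semi-log-concavity and sub-Gaussian tails suffice for posterior sampling from a learned score, and the single number $\alpha V^2$ determines the optimal exponent. PDPS attains this exponent once its terminal time is short enough for the inner chains to contract and its warm-start is stopped at the right time.

Several questions remain. First, for $a\ge2$ our bounds match only up to an arbitrarily small power of $\eps$, and for $a<2$ the Wasserstein bounds differ by a logarithmic factor. Second, the constants $G$ and $B$ in the lower bound grow as $\theta\uparrow\theta_*(a)$, so a fixed small $G$ or $B$ may permit a better exponent. Third, our error bounds do not contain $d$ explicitly, but $K$ and $M$ can be exponentially large in $d$, and we claim no efficiency in high dimension. Finally, we treat $T\le T_*$ only. Our bounds do not cover longer terminal times, for which the estimated inner dynamics need not contract.

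\appendix
\section*{Outline of Appendices}
Appendix~\ref{app:related} reviews related work. Appendix~\ref{app:method} proves the results of Section~\ref{sec:method}. Appendices~\ref{app:decomp}--\ref{app:warm} prove Propositions~\ref{prop:decomp}--\ref{prop:warm}. Appendices~\ref{app:main} and~\ref{app:lower} prove the upper and lower bounds.

We use the following standard facts \citep[Chapters 3 and 4]{BGL}. Let $\nu$ be a probability density with $\log\nu\in C^2$ and $\nabla^2\log\nu$ bounded above. Its Langevin diffusion does not explode. Its semigroup $P_u$ preserves bounded Lipschitz functions and is self-adjoint on $L^2(\nu)$, with Dirichlet form $\|\nabla f\|_\nu^2$. By the spectral theorem, $\|\nabla P_uf\|_\nu$ is nonincreasing in $u$, and
\begin{equation}\label{eq:spectral}
\frac{\mathrm d}{\mathrm du}\var_\nu(P_uf)=-2\|\nabla P_uf\|_\nu^2,\qquad\int f(f-P_uf)\d\nu\le u\|\nabla f\|_\nu^2 .
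\end{equation}
If $\nu$ has a finite second moment, the last inequality applied to the coordinates shows that the stationary diffusion $Z^*$ satisfies
\begin{equation}\label{eq:incr}
\E|Z^*_{s+u}-Z^*_s|^2\le2du .
\end{equation}

\section{Related Work}\label{app:related}

\subsection{Monte Carlo diffusion samplers}
Estimating diffusion scores by inner Langevin chains goes back to \citet{Huang} and \citet{Grenioux}. \citet{Duan} analyze a flow-based version for Gaussian convolutions of compactly supported laws. These works have access to the exact target. \citet{Chang} introduced the version with a learned prior. The algorithm and the assumptions studied here are theirs.

\subsection{Sampling with inexact scores}
Under a log-Sobolev inequality, \citet{Lee} treat Langevin Monte Carlo with an $L^2$-accurate score and a warm start, and \citet{Yang} treat score errors with exponential moments. \citet{Xun} sample posteriors of log-concave priors from $L^4$-accurate scores at several noise levels. When both drifts are Lipschitz and dissipative at large distances, \citet[Theorem 1]{Renaud} bound total variation and $\W_2^2$ linearly in the $L^2$ drift error. For $a<2$ we obtain a nearly quadratic bound on $\W_2^2$, and we never assume dissipativity.

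\citet{Cao} and \citet{Gu} show that a small $L^p$ score error does not by itself guarantee accurate sampling. This is consistent with our upper bounds, in which $K$ and $M$ stay fixed as $\eps\to0$. That scores are insensitive to the weights of separated modes is well known \citep{Wenliang,Koehler}. Our lower bound uses this mechanism. Its new elements are the extremal shape of the valley and the size of the reweighting.

\subsection{Functional inequalities and techniques}
The log-Sobolev criterion $a<2$ is due to \citet{Wang}. \citet{ChenWang} showed that the threshold is optimal, and \citet{Milman} gave an isoperimetric version. Weak Poincar\'e inequalities and the resulting variance decay are due to \citet{RW}; see \citet{MH} for their use in sampling with exact gradients. We derive \eqref{eq:wpi} by the capacity method of \citet{BCR}. The capacity estimate uses density bounds along displacement interpolations, as \citet{Rajala} does for local Poincar\'e inequalities.

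Proposition~\ref{prop:decomp} combines the Girsanov comparison of \citet{ChenS} with a first-order perturbation expansion, as in \citet{Huggins}. Proposition~\ref{prop:score} uses the contraction argument of \citet{Dalalyan} and a telescoping bound in the spirit of \citet{Benton}. Lemma~\ref{lem:dual} is a bounded variant of the comparison between $\W_2$ and a negative Sobolev norm \citep{Peyre}.

\section{Proofs of Propositions in Section~\ref{sec:method}}\label{app:method}

\subsection{Proof of Proposition~\ref{prop:hess}}
Differentiating \eqref{eq:tweedie} gives $\nabla^2\log q_t(x)=\sigma_t^{-2}\{\rho_t\cov(X_0\,|\,X_t=x)-I_d\}$. The density $p_t(\cdot\,|\,x)$ is $(\rho_t-\alpha)$-strongly log-concave, so its covariance is at most $(\rho_t-\alpha)^{-1}I_d$ by the Brascamp--Lieb inequality. The eigenvalues of the Hessian thus lie between $-\sigma_t^{-2}$ and $\sigma_t^{-2}\alpha/(\rho_t-\alpha)$. Since $\rho_t\ge2\alpha$, the latter is at most $\sigma_t^{-2}$, and also at most $2\alpha/\mu_t^2\le3\alpha$.\qed

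\subsection{Proof of Proposition~\ref{prop:wpi}}
Constants in this subsection depend only on $\theta,\alpha,V,K$.

\begin{lemma}[Capacity bound]\label{lem:cap}
Let $\phi$ be Lipschitz, with $q_0(\phi=0)\ge1/2$ and $q_0(\phi=1)=w$. Then $\|\nabla\phi\|_{q_0}^2\ge cw^\theta$.
\end{lemma}

\begin{proof}
Assume $w>0$ and put $\lambda=\log(1/w)\ge\log2$. Let $r_0=V\sqrt{\log(4K)}$, $r_1=V\sqrt{\lambda+\log(2K)}$ and $D=r_0+r_1$. By \eqref{eq:K} and Markov's inequality, the sets $E_i=\{\phi=i\}\cap\{|x|\le r_i\}$ satisfy $q_0(E_0)\ge1/4$ and $q_0(E_1)\ge w/2$. Let $n_i$ be the density of $q_0$ conditioned on $E_i$.

Let $\Psi$ be the Brenier map from $n_0$ to $n_1$, and put $x_\tau=(1-\tau)x+\tau\Psi(x)$. We use the following result of \citet[Proposition 1.3 and Theorem 4.4]{McCann}. For each $\tau\in[0,1]$, the law of $x_\tau$ under $x\sim n_0$ has a density $n_\tau$, and
\[
n_0(x)=n_\tau(x_\tau)\det\{(1-\tau)I_d+\tau\nabla\Psi(x)\}\qquad\text{for $n_0$-almost every }x,
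\]
where $\nabla\Psi\succeq0$ is the Alexandrov Hessian of the Brenier potential. By the arithmetic--geometric mean inequality, the determinant is at least $(\det\nabla\Psi)^\tau$. Hence $n_\tau(x_\tau)\le n_0(x)^{1-\tau}n_1(x_1)^\tau$. Since $|x_1-x|\le D$, Assumption~\ref{A1} gives
\[
q_0(x_\tau)\ge q_0(x)^{1-\tau}q_0(x_1)^\tau\exp\{-\alpha\tau(1-\tau)D^2/2\}.
\]
Dividing these two bounds, we find that almost everywhere
\[
n_\tau\le4\exp\{\tau\lambda+\alpha\tau(1-\tau)D^2/2\}\,q_0 .
\]

Each $n_\tau$ is absolutely continuous, so $\phi$ is differentiable at $x_\tau$ for almost every $(x,\tau)$. Therefore $1=\{\phi(x_1)-\phi(x)\}^2\le D^2\int_0^1|\nabla\phi(x_\tau)|^2\d\tau$ for $n_0$-almost every $x$. For any fixed $a'>a$ we have $\alpha D^2\le a'\lambda+C$. Integrating over $x\sim n_0$ yields
\[
1\le C(1+\lambda)\|\nabla\phi\|_{q_0}^2\int_0^1\exp\Big[\lambda\Big\{\tau+\frac{a'}2\tau(1-\tau)\Big\}\Big]\d\tau .
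\]
If $\theta>\theta_*(a)$, choose $a'$ with $\theta_*(a')<\theta$. The integral is then at most $e^{\theta_*(a')\lambda}$. If $\theta=1$ and $a<2$, choose $a'<2$. The expression in braces is then at most $1-(1-a'/2)(1-\tau)$, and the integral is at most $Ce^\lambda/\lambda$. In both cases $1\le Ce^{\theta\lambda}\|\nabla\phi\|_{q_0}^2$.
\end{proof}

We first prove \eqref{eq:wpi} for $t=0$. Subtract a constant so that $0$ is a median of $f$, and let $\omega=\osc f>0$. For $k\ge1$ put $w_k=q_0(f\ge2^{-k}\omega)$. Lemma~\ref{lem:cap}, applied to $\min\{1,(2^{k+1}f/\omega-1)_+\}$, gives
\[
cw_k^\theta\le4^{k+1}\omega^{-2}\int_{\{2^{-k-1}\omega<f<2^{-k}\omega\}}|\nabla f|^2\d q_0 .
\]
Since $w_k\le\eta+\eta^{1-\theta}w_k^\theta$ and $f\le\omega$,
\[
\int f_+^2\d q_0\le\sum_{k\ge1}4^{1-k}\omega^2w_k\le\frac43\eta\omega^2+\frac{16}c\eta^{1-\theta}\int_{\{f>0\}}|\nabla f|^2\d q_0 .
\]
Add the same bound for $-f$ and replace $\eta$ by $\eta/3$. This proves \eqref{eq:wpi} for $t=0$, with some $A\ge1$.

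For $t>0$, let $\bar f(z)=\E f(\mu_tz+\sigma_t\xi)$. Then $\osc\bar f\le\osc f$ and $\|\nabla\bar f\|_{q_0}\le\mu_t\|\nabla f\|_{q_t}$. The law of total variance and the Gaussian Poincar\'e inequality give
\[
\var_{q_t}(f)\le\sigma_t^2\|\nabla f\|_{q_t}^2+\var_{q_0}(\bar f)\le(\sigma_t^2+\mu_t^2A\eta^{1-\theta})\|\nabla f\|_{q_t}^2+\eta(\osc f)^2 .
\]
Since $A\eta^{1-\theta}\ge1$ and $\sigma_t^2+\mu_t^2=1$, the claim follows.\qed

\subsection{Proof of Proposition~\ref{prop:init}}
Let $E=\{|z|\le R_0\}$, and let $\pi_+$ and $\pi_-$ be the maximum and minimum of $\pi_0$ on $E$. Then $2\pi_+/\pi_-\le M$. By \eqref{eq:K} we have $q_0(E)\ge1/2$, so
\[
\int e^{-\ell_y}\d\pi_0\le2\pi_+\int_Ee^{-\ell_y(z)}\d z .
\]
Hence the density of $Z$ is at most $(2\pi_+/\pi_-)q_0\le Mq_0$, and applying the Gaussian transition kernel gives $\nu_0\le Mq_T$. Now accept a uniform point $z\in E$ with probability $e^{-\ell_y(z)}/\sup e^{-\ell_y}$. Since $\operatorname{vol}(E)\le1/\pi_-$, the same display shows that the acceptance rate is at least $1/(\kappa M)$.\qed

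\section{Proof of the Error Decomposition}\label{app:decomp}

Fix a realization of $\calG$. Under a measure $\P$, let $\bar X$ solve \eqref{eq:ideal} with $\bar X_0\sim\nu_0$. Its path law is at most $M$ times that of $X^*$.

\emph{Step 1. A stopped change of measure.} Put $\zeta_u=\hat\beta(\fl u,\bar X_{\fl u})-\beta(u,\bar X_u)$. Define
\[
\d\calZ_u=2^{-1/2}\calZ_u\,\zeta_u\cdot\d\mB_u,\quad\calZ_0=1,\qquad\tau=L\wedge\inf\{u:|\calZ_u-1|=1/2\}.
\]
The stopped process $\calZ_{u\wedge\tau}$ is a martingale with values in $[1/2,3/2]$. By It\^o's isometry,
\begin{equation}\label{eq:Z}
\E(\calZ_\tau-1)^2=\frac12\E\int_0^\tau\calZ_u^2|\zeta_u|^2\d u\le\frac{9M}8\int_0^L\delta_u^2\d u .
\end{equation}
Let $\d\tilde\P=\calZ_\tau\d\P$. By Girsanov's theorem, $\tilde\mB_u=\mB_u-2^{-1/2}\int_0^{u\wedge\tau}\zeta_s\d s$ is a Brownian motion under $\tilde\P$, independent of $\bar X_0\sim\nu_0$. On $[0,\tau]$ the process $\bar X$ solves \eqref{eq:outer} driven by $\tilde\mB$.

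Let $\hat X$ solve that equation on all of $[0,L]$, from the same initial point. Then $\hat X_L\sim\hat\nu$ under $\tilde\P$, and $\hat X=\bar X$ on $[0,\tau]$ by pathwise uniqueness. Chebyshev's inequality and \eqref{eq:Z} give
\begin{equation}\label{eq:rem}
\Big|\int f\d\hat\nu-\E\{\calZ_\tau f(\bar X_L)\}\Big|\le\osc f\cdot\tilde\P(\tau<L)\le\osc f\cdot\frac32\cdot4\cdot\frac{9M}8\int_0^L\delta_u^2\d u .
\end{equation}

\emph{Step 2. The linear term.} The Jacobian of $\beta$ is bounded above, so $F_u$ is Lipschitz uniformly in $u$. The function $F$ is continuous, and by interior parabolic regularity it is a classical solution of the backward Kolmogorov equation on $(0,U)$ and on $(U,L)$. It\^o's formula gives
\begin{equation}\label{eq:mart}
f(\bar X_L)=F_0(\bar X_0)+\sqrt2\int_0^L\nabla F_u(\bar X_u)\cdot\d\mB_u .
\end{equation}
Since $\E(\calZ_\tau\,|\,\bar X_0)=1$, It\^o's isometry yields
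\[
\E\{\calZ_\tau f(\bar X_L)\}=\int F_0\d\nu_0+\E\int_0^\tau\calZ_u\,\zeta_u\cdot\nabla F_u(\bar X_u)\d u .
\]
In the last term we bound $\calZ_u$ by $3/2$, pass to the law of $X^*$, and apply the Cauchy--Schwarz inequality. Its absolute value is at most $\frac32M\int_0^L\delta_u\|\nabla F_u\|_{q_{t(u)}}\d u$. Finally, $\int F_0\d q_T=\int f\d q_{T_0}$. Together with \eqref{eq:rem}, this proves Proposition~\ref{prop:decomp}.\qed

\section{Proof of the Posterior Score Estimation Bound}\label{app:score}

\emph{Step 1. The inner chains.} Fix $t\in[T_0,T]$, write $\rho=\rho_t$, and run \eqref{eq:inner} at a random point $x\sim q_t$ independent of $\calG$. In this step $\|\cdot\|$ is the $L^2$ norm over all randomness.

The drift of \eqref{eq:inner} is $v(z)=\hat b(z)+\rho(x/\mu_t-z)$, and the score of $p_t(\cdot\,|\,x)$ is $v-\mathbf e$. Let $Z^*_{s,i}$ be the diffusion with drift $v-\mathbf e$, driven by $\mB_{s,i}$ and started from a draw of $p_t(\cdot\,|\,x)$, these draws being independent given $x$. Then $(Z^*_{s,i},x)$ has the law of $(X_0,X_t)$ for every $s$. Dropping the index $i$, we have
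\[
\|Z_0-Z_0^*\|^2=d/\rho,\qquad\|\mathbf e(Z_s^*)\|\le\sqrt\kappa\,\eps .
\]

Suppose $h>0$, and let $k\le h\le1/\rho$ be the cell length. Since $G\le\rho/2$, the map $z\mapsto z+kv(z)$ is $(1-k\rho/2)$-Lipschitz and $v$ is $(3\rho/2)$-Lipschitz. At a grid point $s$,
\begin{align*}
Z_{s+k}-Z^*_{s+k}={}&\{Z_s+kv(Z_s)\}-\{Z_s^*+kv(Z_s^*)\}\\
&+\int_s^{s+k}\{v(Z_s^*)-v(Z_{s'}^*)+\mathbf e(Z_{s'}^*)\}\d s'.
\end{align*}
By \eqref{eq:incr}, the integral has norm at most $k(\frac32\rho\sqrt{2dh}+\sqrt\kappa\,\eps)$. Iterating, we obtain
\begin{equation}\label{eq:contr}
\|Z_S-Z_S^*\|\le e^{-\rho S/2}\sqrt{d/\rho}+3\sqrt{2dh}+2\sqrt\kappa\,\eps/\rho .
\end{equation}
If $h=0$, then \eqref{eq:contr} follows from $\frac{\mathrm d}{\mathrm ds}|Z_s-Z_s^*|\le-\frac\rho2|Z_s-Z_s^*|+|\mathbf e(Z_s^*)|$, which holds for almost every $s$.

Given $x$, the $Z^*_{S,i}$ are i.i.d.\ with mean $\E(X_0\,|\,X_t=x)$. Their conditional variance averages to at most $\|X_0-X_t/\mu_t\|^2=d/\rho$. Their empirical mean therefore has error at most $\sqrt{d/(\rho m)}$. Add this to \eqref{eq:contr} and multiply by $\rho/\mu_t$. By \eqref{eq:tweedie},
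\begin{equation}\label{eq:scoreerr}
\E\|\hat s(t,\cdot)-\nabla\log q_t\|_{q_t}^2\le C\{\kappa\eps^2+d\rho_t/m+d\rho_te^{-\rho_tS}+d\rho_t^2h\}.
\end{equation}

\emph{Step 2. The outer discretization.} By the triangle inequality,
\[
\delta_u\le2\|\hat s(t(\fl u),\cdot)-\nabla\log q_{t(\fl u)}\|_{q_{t(\fl u)}}+\bar\delta_u,\qquad\bar\delta_u^2:=\E|\beta(\fl u,X^*_{\fl u})-\beta(u,X_u^*)|^2 .
\]
The first term does not depend on $u$ when $u<U$. Since $L-U\le1$ and $\rho_T\le\rho_t\le\rho_{T_0}$, its contribution to $\E\Delta^2$ is controlled by \eqref{eq:scoreerr}. It remains to treat $\bar\delta_u$ for $h>0$.

For $u<U$, Proposition~\ref{prop:hess} and \eqref{eq:incr} give $\bar\delta_u^2\le2dh\sigma_T^{-4}\le8d\rho_{T_0}^2h$.

For $u\ge U$ we work with the forward process. Put $Y_t=\mu_t\nabla\log q_t(X_t)$ and $J(t)=\E|Y_t|^2$. By \eqref{eq:tweedie} and Jensen's inequality, $J(t)\le d\rho_t$. For $t<t'$, write $q_{t'}$ as the integral of $q_t$ against the Gaussian transition density, differentiate, and integrate by parts. This gives $Y_{t'}=\E(Y_t\,|\,X_{t'})$. Hence $\E|Y_t-Y_{t'}|^2=J(t)-J(t')$, and $J$ is nonincreasing.

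Take $t=t(u)$ and $t'=t(\fl u)\le t+h$. Then $\E|X_{t'}-X_t|^2\le h^2\E|X_t|^2+2dh\le Cdh$ by \eqref{eq:K}. The difference of the two scores is $e^t(Y_t-Y_{t'})+(e^t-e^{t'})Y_{t'}$. Thus
\[
\bar\delta_u^2\le C\{J(t)-J(t')+d\rho_{T_0}h\}.
\]
Bound $J(t)-J(t')$ by the decrease of $J$ over the whole cell and sum over the cells. The sum telescopes, so $\int_U^L\bar\delta_u^2\d u\le Ch\{J(T_0)+d\rho_{T_0}\}\le Cd\rho_{T_0}^2h$. This proves Proposition~\ref{prop:score}.\qed

\section{Proof of the Warm-Start Error Bound}\label{app:warm}

\emph{Step 1. The reverse stage.} On $[U,L]$, Proposition~\ref{prop:hess} gives $\nabla_x\beta\preceq(1+6\alpha)I_d\preceq7\Lambda I_d$, and $L-U\le1/(4\Lambda)$. Two solutions driven by the same noise therefore separate by a factor of at most $e^{7/4}<6$. Read $|\nabla f|$ as the pointwise Lipschitz constant where $f$ is not differentiable. Fatou's lemma, applied to bounded difference quotients, gives $|\nabla F_u(x)|\le6\,\E\{|\nabla f|(\bar X_L)\,|\,\bar X_u=x\}$. Squaring and integrating,
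\begin{equation}\label{eq:six}
\|\nabla F_u\|_{q_{t(u)}}\le6g,\qquad U\le u\le L .
\end{equation}
As $L-U\le1/4$, this gives the bound $9g^2$ in (iii). Applying \eqref{eq:mart} to $X^*$ gives $2\int_U^L\|\nabla F_u\|_{q_{t(u)}}^2\d u\le\var_{q_{T_0}}(f)\le\omega^2$, which completes (iii).

\emph{Step 2. Variance decay.} Let $P_u$ be the Langevin semigroup of $q_T$. Let $\phi$ be Lipschitz with $\osc\phi\le\omega$, and put $w(u)=\var_{q_T}(P_u\phi)/(2\omega^2)\le1$. While $w(u)>0$, apply \eqref{eq:wpi} to $P_u\phi$ with $\eta=w(u)$. This gives $\|\nabla P_u\phi\|_{q_T}^2\ge\omega^2w^\theta/A$, so $w'\le-w^\theta/A$ by \eqref{eq:spectral}. Integrating,
\begin{equation}\label{eq:decay}
\var_{q_T}(P_u\phi)\le\omega^2\psi(u).
\end{equation}
Approximation in $L^2(q_T)$ extends \eqref{eq:decay} to all measurable $\phi$ with $\osc\phi\le\omega$.

\emph{Step 3. Conclusion.} We have $F_{U-u}=P_uF_U$ and $\osc F_U\le\omega$. The ratio $\phi_0=\nu_0/q_T$ takes values in $[0,M]$. By self-adjointness,
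\[
\int F_0\d(\nu_0-q_T)=\cov_{q_T}(P_{U/2}F_U,P_{U/2}\phi_0),
\]
and (i) follows from \eqref{eq:decay} and the Cauchy--Schwarz inequality. Since $\|\nabla P_uF_U\|_{q_T}$ is nonincreasing, it is at most $6g$ by \eqref{eq:six}. For the same reason,
\[
u\|\nabla P_uF_U\|_{q_T}^2\le2\int_{u/2}^u\|\nabla P_sF_U\|_{q_T}^2\d s\le\var_{q_T}(P_{u/2}F_U)\le\omega^2\psi(u/2).
\]
This proves (ii), and with it Proposition~\ref{prop:warm}.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $W^2$ be the optimal transport cost between $q_{T_0}$ and $\hat\nu$ for the bounded cost $\mathsf c(x,x')=\min\{|x-x'|^2,4R^2\}$.

\begin{lemma}\label{lem:dual}
There is a Lipschitz function $f$ with $\osc f\le4R^2$, $\|\nabla f\|_{q_{T_0}}\le2W$ and $W^2\le\int f\d(\hat\nu-q_{T_0})$.
\end{lemma}

\begin{proof}
We use Kantorovich duality for a bounded continuous cost \citep[Theorem 5.10]{Villani}. It provides an optimal plan $\Gamma$ and real functions $f,f^{\mathsf c}$ such that
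\[
f(x)=\sup_{x'}\{f^{\mathsf c}(x')-\mathsf c(x,x')\},
\]
with the supremum attained at $x'$ for $\Gamma$-almost every $(x,x')$. This formula shows that $f$ is $4R$-Lipschitz, that $\osc f\le4R^2$, and that $f^{\mathsf c}\le f$. Hence $W^2=\int f^{\mathsf c}\d\hat\nu-\int f\d q_{T_0}\le\int f\d(\hat\nu-q_{T_0})$.

The function $\sqrt{\mathsf c}$ is $1$-Lipschitz in each variable. So for $\Gamma$-almost every $(x,x')$ and all $z$,
\[
f(z)-f(x)\ge\mathsf c(x,x')-\mathsf c(z,x')\ge-2\sqrt{\mathsf c(x,x')}\,|z-x|-|z-x|^2 .
\]
Since $f$ is differentiable $q_{T_0}$-almost everywhere, $|\nabla f(x)|^2\le4\mathsf c(x,x')$ holds $\Gamma$-almost everywhere. Integrate against $\Gamma$.
\end{proof}

\emph{Step 1. A bound for test functions.} The choice of parameters and Proposition~\ref{prop:score} give $\E\Delta^2\le C\eps^2$. Put $Q=\psi(U/2)+(1+U)\Delta^2$ and $\varphi(u)=\sqrt{\psi(u/2)/u}$. The choice of $U$ gives
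\begin{equation}\label{eq:Q}
\E Q\le C\eps^{2/\theta}\quad(\theta>1),\qquad\E Q\le C\eps^2\log(1/\eps)\quad(\theta=1).
\end{equation}
Combine Propositions~\ref{prop:decomp} and~\ref{prop:warm}, using the Cauchy--Schwarz inequality on $[U,L]$. Almost surely, for all Lipschitz $f$ with $\osc f\le\omega$ and $\|\nabla f\|_{q_{T_0}}\le g$,
\begin{equation}\label{eq:master}
\Big|\int f\d(\hat\nu-q_{T_0})\Big|\le9M\Big[\omega Q+\Delta\min\{g,\omega\}+\Delta\int_0^U\min\{g,\omega\varphi(u)\}\d u\Big].
\end{equation}
For $\theta>1$ we have $\varphi(u)\le C\min\{u^{-1/2},u^{-p}\}$, where $p:=\theta/\{2(\theta-1)\}$. Note that $p>1$ exactly when $\theta<2$.

\emph{Step 2. Total variation.} The integral $\int_0^U\varphi$ is at most $C$ if $\theta<2$, at most $C\log(1/\eps)$ if $\theta=2$, and at most $CU^{1-p}=C\eps^{2/\theta-1}$ if $\theta>2$. Take the supremum in \eqref{eq:master} over Lipschitz $f$ with values in $[0,1]$, and then take expectations. By \eqref{eq:Q},
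\begin{equation}\label{eq:tvb}
\E\|\hat\nu-q_{T_0}\|_\tv\le C\eps^{\min\{1,2/\theta\}},
\end{equation}
with an extra factor $\log(1/\eps)$ if $\theta=2$.

\emph{Step 3. The truncated transport cost.} Put $\omega=4R^2$, so that $1\le\omega\le C\log(1/\eps)$. We claim that
\begin{equation}\label{eq:Wb}
\E W^2\le C\eps^{\gamma(\theta)}\log^2(1/\eps).
\end{equation}
If $\theta\ge2$, this follows from $W^2\le\omega\|\hat\nu-q_{T_0}\|_\tv$ and \eqref{eq:tvb}. Otherwise, apply \eqref{eq:master} to the function of Lemma~\ref{lem:dual}, with $g=2W$.

If $\theta=1$, we get $W^2\le C\omega Q+C(1+U)\Delta W$. Hence $W^2\le C\omega Q+C(1+U)^2\Delta^2$, which gives \eqref{eq:Wb}.

If $1<\theta<2$, we use
\[
\int_0^\infty\min\{g,\omega u^{-p}\}\d u=\frac p{p-1}g^{1-1/p}\omega^{1/p},\qquad\min\{g,\omega\}\le g^{1-1/p}\omega^{1/p}.
\]
These give $W^2\le C\omega Q+C\Delta\omega^{1/p}W^{1-1/p}$. One of the two terms is at least $W^2/2$, so
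\[
W^2\le C\omega Q+C\omega\Delta^{2p/(p+1)} .
\]
The exponent $2p/(p+1)$ equals $2\theta/(3\theta-2)=\gamma(\theta)$, which is at most $2/\theta<2$. Jensen's inequality and \eqref{eq:Q} now give \eqref{eq:Wb}.

\emph{Step 4. Post-processing.} Put $v^2=2V^2+2$. Then $|\mu_{T_0}X_0+\sigma_{T_0}\xi|^2/v^2\le|X_0|^2/V^2+\sigma_{T_0}^2|\xi|^2$. Since $\sigma_{T_0}^2\le1/\rho_{T_0}\le1/(9d)$,
\[
\E\exp(|X_{T_0}|^2/v^2)\le K(1-2\sigma_{T_0}^2)^{-d/2}\le2K .
\]
As $R^2=16v^2\log(1/\eps)$, we have $(1+|x|^2)\one\{|x|>R/2\}\le2v^2\eps^2\exp(|x|^2/v^2)$. Therefore
\begin{equation}\label{eq:tail}
\int_{\{|x|>R/2\}}(1+|x|^2)\d q_{T_0}\le C\eps^2 .
\end{equation}
For all $x,x'$,
\[
|\calT_R(x')-x|^2\le\mathsf c(x,x')+9|x|^2\one\{|x|>R/2\}.
\]
Indeed, if $|x|>R/2$, the left side is at most $(R+|x|)^2\le9|x|^2$. If $|x|\le R/2$ and $|x'|\le R$, it equals $\mathsf c(x,x')$. If $|x|\le R/2$ and $|x'|>R$, it equals $|x|^2\le R^2/4\le\mathsf c(x,x')$.

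Let $q^\circ$ be the law of $X_{T_0}/\mu_{T_0}$, that is, of $X_0+\rho_{T_0}^{-1/2}\xi$. Then $\W_2^2(q^\circ,q_0)\le d/\rho_{T_0}\le\eps^2$. The last two displays give $\W_2^2(\hat q,q^\circ)\le\frac32W^2+C\eps^2$. With \eqref{eq:Wb}, this proves the Wasserstein bound.

For total variation, data processing and \eqref{eq:tail} give $\|\hat q-q^\circ\|_\tv\le\|\hat\nu-q_{T_0}\|_\tv+C\eps^2$. The score $b=\nabla\log q_0=\hat b-\mathbf e$ lies in $L^2(q_0)$, so $\nabla q_0$ is integrable and $\int b\d q_0=0$. Thus
\[
\|b\|_{q_0}\le\|b-\hat b(0)\|_{q_0}\le GV\sqrt{\log K}+\sqrt\kappa\,\eps .
\]
Average the inequality $\int|q_0(x-z)-q_0(x)|\d x\le\|z\cdot b\|_{q_0}$ over $z=\rho_{T_0}^{-1/2}\xi$. This gives $\|q^\circ-q_0\|_\tv\le\rho_{T_0}^{-1/2}\|b\|_{q_0}\le C\eps$. With \eqref{eq:tvb}, the theorem is proved.\qed

\begin{proof}[Proof of Corollary~\ref{cor:ula}]
Take $T=T_0=0$, $L=U$, $\beta=\nabla\log q_0$ and $\hat\beta=\hat b$. Appendices~\ref{app:decomp} and~\ref{app:warm} apply with an empty reverse stage and $F_U=f$. By \eqref{eq:incr}, $\Delta\le\sqrt\kappa\,\eps+G\sqrt{2dh}\le C\eps$. Steps 1--4 above then apply with $q^\circ=q_0$.
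\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We take $\mathcal F=0$, so that $\ell_y$ is constant, $q_0=\pi_0$ and $\kappa=1$. If two instances share the same $\hat s_{\rm prior}$, the output of a procedure has the same law on both. By the triangle inequality, it suffices to find such pairs whose priors are separated by the stated amounts.

It also suffices to treat $d=1$. In higher dimension we multiply the priors by $\calN(0,\frac14V^2I_{d-1})$ and append the exact score of this factor to $\hat s_{\rm prior}$. This changes only the constants and does not decrease either distance. Constants below do not depend on $\eps$, $N$ or $\lambda$. At the end we take $C_{\rm SG},G,B,H$ large enough for all the pairs constructed.

\emph{Step 1. A Gaussian pair.} The priors $\calN(0,V^2/4)$ and $\calN(\eps V^2/4,V^2/4)$, with $\hat s_{\rm prior}(x)=-4x/V^2$, are both instances. They are at distance at least $c\eps$ in $\W_2$ and in total variation. This settles the case $\theta=1$, and the total variation bound for $\theta\le2$.

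\emph{Step 2. A prior with a deep valley.} Let $1<\theta<\theta_*(a)$. Choose $\alpha_0<\alpha$ and $V_0<V$ such that $a_0=\alpha_0V_0^2$ has $\theta_0:=\theta_*(a_0)>\theta$. In particular $a_0>2$. Then choose $s>0$ so small that
\[
\alpha_0s^2<1,\qquad\alpha_1:=\frac{\alpha_0}{1-\alpha_0s^2}<\alpha,\qquad V_1^2:=V^2-2s^2>V_0^2 .
\]
For a large real $N$, put $D=V_0\sqrt N$ and $x_*=(1/2+1/a_0)D<D$, and define
\[
\Phi(z)=\frac{\alpha_0}2z(2x_*-z)=\theta_0N-\frac{\alpha_0}2(z-x_*)^2 .
\]
We have $\Phi(0)=0$ and $\Phi(D)=N$. By concavity,
\begin{equation}\label{eq:Phi}
z^2/V_0^2\le Nz/D\le\Phi(z)\le\alpha_0Dz,\qquad0\le z\le D .
\end{equation}
Hence $I_N:=\int_0^De^{-\Phi}$ lies between $cN^{-1/2}$ and $CN^{-1/2}$. Let $Z$ have density $e^{-\Phi}/I_N$ on $[0,D]$. Let $\pi$ be the density of $Z+s\xi$, and set $\hat s_{\rm prior}=(\log\pi)'$.

We check that this is an instance. By \eqref{eq:Phi},
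\[
\E e^{Z^2/V_1^2}\le I_N^{-1}\int_0^\infty\exp\{-(1-V_0^2/V_1^2)Nz/D\}\d z\le C,
\]
so $\int e^{x^2/V^2}\d\pi=(V/V_1)\E e^{Z^2/V_1^2}\le C$. Given $Z+s\xi$, the law of $Z$ is $(s^{-2}-\alpha_0)$-strongly log-concave on an interval. The computation in the proof of Proposition~\ref{prop:hess} therefore gives $-s^{-2}\le(\log\pi)''\le\alpha_1$. By Jensen's inequality,
\[
|(\log\pi)'(0)|=\frac{\E\{Ze^{-Z^2/(2s^2)}\}}{s^2\,\E e^{-Z^2/(2s^2)}}\le s^{-1}e^{\E Z^2/(2s^2)}\le C .
\]
Thus all assumptions hold with $r=1$ and with constants independent of $N$.

Let $J=[x_*,x_*+2]$ and $E=(x_*+2,\infty)$. For $x\in J$, the second formula for $\Phi$ and the condition $\alpha_0s^2<1$ give
\[
\pi(x)\le I_N^{-1}e^{-\theta_0N}\,\E\exp\{\alpha_0(x-x_*+s\xi)^2/2\}\le C\sqrt Ne^{-\theta_0N}.
\]
For large $N$ the interval $[D-N^{-1/2},D]$ lies in $E$, and $\Phi\le N+C$ on it because $|\Phi'|\le\alpha_0D$. Since $\xi\ge0$ with probability $1/2$, we obtain the second of the following bounds. The first follows from the previous display and the third from the tail bound:
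\begin{equation}\label{eq:masses}
\pi(J)=o(e^{-\theta N}),\qquad\pi(E)\ge ce^{-N},\qquad\pi(J\cup E)\le1/2\qquad(N\to\infty).
\end{equation}

\emph{Step 3. Reweighting the far mode.} Fix a smooth $\chi_0:\R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals $1$ on $[2,\infty)$. Put $\chi=\chi_0(\cdot-x_*)$ and $\bar\chi=\int\chi\d\pi\le1/2$. For $0<\lambda\le1$, let
\[
\pi^\lambda=\frac{1+\lambda\chi}{1+\lambda\bar\chi}\,\pi\le2\pi .
\]
The first two derivatives of $\log(1+\lambda\chi)$ are supported in $J$ and bounded by $C\lambda$. Since $\alpha_1<\alpha$, there is a constant $\lambda_0\in(0,1]$ such that $\pi^\lambda$ satisfies Assumption~\ref{A1} for all $\lambda\le\lambda_0$. The tail and growth assumptions hold with uniform constants. For large $N$,
\begin{equation}\label{eq:lberr}
\|\hat s_{\rm prior}-(\log\pi^\lambda)'\|_{\pi^\lambda}^2\le C\lambda^2\pi(J)\le\lambda^2e^{-\theta N}.
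\end{equation}
On the other hand,
\begin{equation}\label{eq:lbtv}
\|\pi^\lambda-\pi\|_\tv\ge\pi^\lambda(E)-\pi(E)=\frac{\lambda(1-\bar\chi)}{1+\lambda\bar\chi}\pi(E)\ge c\lambda e^{-N}.
\end{equation}
Under any coupling $(X,X')$ of $\pi$ and $\pi^\lambda$, the event $\{X<x_*,\ X'\in E\}$ has probability at least $\pi^\lambda(E)-\pi(E)-\pi(J)$. On this event $|X-X'|\ge2$. By \eqref{eq:masses},
\begin{equation}\label{eq:lbw}
\W_2^2(\pi,\pi^\lambda)\ge c\lambda e^{-N}-o(e^{-\theta N}).
\end{equation}

\emph{Step 4. Two choices of parameters.} First take $\lambda=\lambda_0$ and define $N$ by $e^{-\theta N}=\eps^2$. By \eqref{eq:lberr}, both $\pi$ and $\pi^\lambda$ are instances for small $\eps$. Since $\theta>1$, both \eqref{eq:lbtv} and \eqref{eq:lbw} are at least $ce^{-N}=c\eps^{2/\theta}$.

Next take $\lambda=\lambda_0e^{-(\theta-1)N}$ and define $N$ by $e^{-(3\theta-2)N}=\eps^2$. Again \eqref{eq:lberr} is at most $\eps^2$. Now \eqref{eq:lbw} is at least $ce^{-\theta N}=c\eps^{2\theta/(3\theta-2)}$.

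These two pairs and the pair from Step 1 give both lower bounds.\qed

\end{document}
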